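# Exact finite-sample tests for variable importances in forests grown on pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean Decrease Impurity (MDI) importances vanish on irrelevant variables when the sample is infinite. In finite samples, their significance is usually assessed by permuting the output or the variable under test. We show that, for greedy trees, either recipe can declare an irrelevant variable significant with probability arbitrarily close to one. Here a variable is irrelevant if it is independent of the output in every tree cell, which for categorical inputs is the definition of Kohavi and John.

We then prove that irrelevance is equivalent to a symmetry: the outputs of two observations can be exchanged, given the tested variable and the smallest cell containing both. This leads to forests grown and scored on pairs of observations. For these forests we obtain the exact conditional joint distribution of the importances of all irrelevant variables, and hence strong control of the family-wise error rate. The result holds for every sample size, number of trees and number of split candidates, with arbitrarily dependent categorical or continuous inputs. For finite outputs and bounded depth, paired importances consistently estimate the usual population MDI. A second score has the same error control and, in fixed dimension, asymptotically selects all relevant variables under every distribution.

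Finally, for categorical variables over unrestricted alphabets, we classify all valid ways of permuting the outputs given a summary of the other inputs.

## 1 Motivation

Random Forests (Breiman, 2001) and Extra-Trees (Geurts et al., 2006) are often used to decide which inputs are related to an output. Louppe et al. (2013) justified this use asymptotically. With categorical variables and infinitely many data and totally randomized trees, a variable has zero importance exactly when it is irrelevant. They left open the distribution of importances in finite samples, together with the treatment of binary splits and continuous inputs. They also observed that guided trees can mask relevant variables.

Without the finite-sample distribution, a ranking cannot be turned into a selection. Irrelevant variables receive positive importances, and the size of these importances depends on the unknown relevant variables, which shape the trees. A valid reference distribution must preserve the role of the relevant variables without knowing which they are.

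In this work we construct such a distribution, for a modified estimator of MDI. Section 3 shows that the usual permutation tests fail and determines which permutations are valid. Section 4 introduces paired forests and gives the main result, the exact joint null distribution of their importances. Section 5 removes the masking effect. Proofs are in the appendices.

## 2 Background

### 2.1 Trees, cells and importances

Let $V=\{X_1,\dots,X_p\}$ be the inputs, $X$ their vector and $Y$ a real output. Classes and categories are coded by numbers. An input is either *categorical*, with finitely many values and one child per value in a split, or *ordered*, with real values and threshold splits. The learning sample $\mathcal L$ consists of $N$ independent copies of $(X,Y)$.

A *cell* is a product set with one factor per input. The factor is a single value or the whole range for a categorical input, and an interval for an ordered one. Every node of a tree is a cell. The MDI importance in an ensemble of $N_T$ trees is

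$$\mathrm{Imp}(X_m)=\frac1{N_T}\sum_T\ \sum_{t\in T:\,v(s_t)=X_m}p(t)\,\Delta i(s_t,t). \tag{1}$$

Here $p(t)$ is the mass of node $t$, $v(s_t)$ is the variable used by its split $s_t$, and $\Delta i$ is the impurity decrease. Each split is the best among those offered by $K$ randomly drawn variables. Trees are totally randomized when $K=1$ and greedy when $K=p$.

Consider categorical variables, Shannon entropy, an infinite sample and an infinite ensemble of fully developed totally randomized trees. Writing $V^{-m}=V\setminus\{X_m\}$, Louppe et al. (2013, Theorem 1) proved that

$$\mathrm{Imp}(X_m)=\sum_{k=0}^{p-1}\frac{1}{\binom pk(p-k)}\sum_{B\subseteq V^{-m},\,|B|=k}I(X_m;Y\mid B). \tag{2}$$

**Definition.** $X_m$ is *irrelevant* if $X_m$ and $Y$ are independent given $X\in C$, for every cell $C$ of positive probability. Otherwise it is *relevant*.

For categorical inputs, this says that $X_m\perp Y\mid B$ for all $B\subseteq V^{-m}$, as in Kohavi and John (1997). With ordered inputs, it also involves conditioning on intervals, as trees do. All error guarantees below refer to this definition.

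### 2.2 Earlier work

Sutera et al. (2018) studied population MDI for $K>1$. Scornet (2023) identified its limit for CART in additive models. Li et al. (2019) and Li and Melikechi (2026) analysed its bias. These results do not give a null distribution.

In practice, one refits the forest after permuting the output (Altmann et al., 2010) or the tested variable (Hapfelmeier and Ulm, 2013), or one adds artificial variables (Tuv et al., 2009). Huynh-Thu et al. (2008) found that permutation procedures designed for univariate scores transfer poorly to tree importances. The tests of Mentch and Hooker (2016), Coleman et al. (2022) and Chi et al. (2022) are asymptotic and concern other null hypotheses. Raskutti et al. (2026) compare several notions of null importance.

Conditional randomization tests and knockoffs (Candès et al., 2018) are valid in finite samples, but require the distribution of the inputs. They test independence given all other inputs. For continuous inputs, this hypothesis admits no nontrivial test without further assumptions (Shah and Peters, 2020). Permutation within strata (e.g., Rosenbaum, 1984) is exact for one fixed partition, whereas a forest uses many partitions and chooses them from the data.

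We borrow several ideas. Swapping outputs within pairs is used to test marginal independence (Podkopaev and Ramdas, 2023). Concordance of pairs is due to Kendall (1938), and was used conditionally by Tsai (1990). Conditioning two copies on where they agree appears in work on correlation inequalities (van den Berg and Gandolfi, 2013). Letting an algorithm adapt to the invariant part of the data underlies Barber and Candès (2015) and Lei and Fithian (2018). Our selection rule is the step-down method of Westfall and Young (1993) and Romano and Wolf (2005). To our knowledge, the characterization of irrelevance that makes these tools apply to forests is new.

## 3 Permutation tests of irrelevance

### 3.1 Failure of the usual tests

The usual p-value is the probability, over a uniform permutation of one column of $\mathcal L$, that the refitted importance of $X_m$ is at least the observed one.

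**Proposition 1.** *Consider fully developed greedy trees, grown with entropy and without bootstrap. Let $\alpha,\varepsilon\in(0,1)$. For each of the two tests, permuting $Y$ or permuting $X_m$, there is a strictly positive categorical distribution in which $X_m$ is irrelevant and*

$$\liminf_{N\to\infty}P(\text{p-value}\le\alpha)\ge1-\varepsilon .$$

In both examples, permutation moves the splits on $X_m$ towards the root. There are then fewer of them, and they fit less noise.

### 3.2 Irrelevance as a symmetry

We call the smallest cell containing a set of input vectors their *meet*. For a categorical variable, the meet records the common value if there is one, and otherwise only the fact that the values differ. For an ordered variable, it records the minimum and the maximum, but not which points attain them.

**Theorem 2.** *Let $(X^1,Y^1),\dots,(X^g,Y^g)$ be $g\ge2$ independent observations, and let $M$ be the meet of $X^1,\dots,X^g$. All variables in a set $A\subseteq V$ are irrelevant if and only if the distribution of*

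$$\big(X_A^1,\dots,X_A^g,\ M,\ Y^{\tau(1)},\dots,Y^{\tau(g)}\big)$$

*is the same for all permutations $\tau$.*

The meet tells us, for every node of every possible tree, whether that node contains all $g$ points. A single symmetry therefore serves all conditionings at once. Moreover, it holds jointly for all irrelevant variables, and $M$ does not depend on which variables these are.

### 3.3 A classification of valid permutations

We now show that nothing finer than the meet can be used. In this subsection all variables are categorical. Let $\mathbf X_m$ and $\mathbf Y$ be the columns of $\mathcal L$ for $X_m$ and $Y$, and let $\mathbf Z\in\mathbb N^{N\times(p-1)}$ be the array of the other inputs.

A *scheme* consists of a summary $\Phi(\mathbf Z)$, defined on all such arrays, and of a group $G_\phi$ of row permutations for each value $\phi$ of the summary. It is *valid* if

$$P(\Phi=\phi,\ \mathbf X_m=x,\ \mathbf Y=y)=P(\Phi=\phi,\ \mathbf X_m=x,\ \mathbf Y=y\circ\tau) \tag{3}$$

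for all $\phi,x,y$, all $\tau\in G_\phi$ and all finitely supported distributions in which $X_m$ is irrelevant. Validity allows any statistic of $(\Phi,\mathbf X_m,\mathbf Y)$ to be calibrated by permutation.

**Theorem 3.** *A scheme is valid if and only if, for every $\phi$, whether $\Phi(\mathbf Z)=\phi$ depends on $\mathbf Z$ only through the meets of its rows over the orbits of $G_\phi$.*

For instance, if all $N!$ permutations are used, the summary must ignore the contents of every non-constant column. Smaller orbits reveal more, and pairs are the smallest nontrivial orbits.

Pairs have a cost, since a node of probability $\rho$ contains only a fraction $\rho^2$ of them. In high dimension, no valid scheme avoids this cost. Call $\psi(\phi,x,y)\in[0,1]$ a *level-$\alpha$ test* of a scheme if the average of $\psi(\phi,x,y\circ\tau)$ over $\tau\in G_\phi$ never exceeds $\alpha$.

**Proposition 4.** *Let $c,N,p\ge2$. Let the inputs be independent, with $X_m$ a fair sign and the others uniform on $\{1,\dots,c\}$. For $j\ne m$, define $P_j$ by setting $Y=X_m$ if $X_j=1$, setting $Y=-X_m$ if $X_j=2$, and drawing $Y$ as an independent fair sign otherwise. Every level-$\alpha$ test of a valid scheme has, against some $P_j$, power at most*

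$$\alpha+\frac{4N}{c^2}+\frac{N\ln N}{p-1}.$$

Thus order $c^2$ observations are necessary when $p\gg N\ln N$. Section 5 shows that arbitrary pairs achieve this up to a factor $\ln p$.

## 4 Variable importances derived from paired forests

### 4.1 Construction

Let $N=2n$, and group the observations in their given order into pairs $(X^i,Y^i)$, $(X'^i,Y'^i)$ with meets $M_i$. Pair $i$ *reaches* node $t$ if both its points lie in $t$, that is, if $M_i\subseteq t$. Let $n_t$ be the number of pairs reaching $t$, so that $\sqrt{n_t/n}$ estimates $p(t)$.

The *folded sample* consists of the meets $M_i$ and the unordered outputs $\{Y^i,Y'^i\}$. A *paired forest* is any ensemble, finite or infinite, computed from the folded sample and from a seed $\omega$ independent of $\mathcal L$.

Guided trees can be grown in this way. Consider a candidate split $s$ of $t$ with children $t_j$. Let $\hat Q_j$ be the empirical distribution of the outputs of the pairs reaching $t_j$. Take weights $w_j\propto\sqrt{n_{t_j}}$ summing to one, and set

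$$\widetilde{\Delta i}(s,t)=i\Big(\sum_jw_j\hat Q_j\Big)-\sum_jw_j\,i(\hat Q_j), \tag{4}$$

with value zero if no pair reaches any child. One then draws $K$ variables and maximizes (4), over random thresholds as in Extra-Trees or over all thresholds as in Random Forests.

The seed may also drive a bootstrap of the pairs. It may even contain a separate learning sample, so an ordinary Random Forest grown on separate data is a special case.

The *paired importance* of $X_m$ is

$$\widehat{\mathrm{Imp}}(X_m)=\frac1{N_T}\sum_T\ \sum_{t\in T:\,v(s_t)=X_m}\sqrt{n_t/n}\ \ \widehat{\Delta i}(s_t,t), \tag{5}$$

where $\widehat{\Delta i}$ is the ordinary impurity decrease, computed on the $2n_t$ points of the pairs reaching $t$. Nodes with $n_t=0$ contribute zero.

More generally, call $T_m(\mathcal L)$ an *admissible score* for $X_m$ if it is a measurable real function of $\omega$ and of

$$\big(M_i,\ X_m^i,\ X_m'^i,\ Y^i,\ Y'^i\big)_{i\le n}.$$

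The paired importance is admissible, whatever the impurity measure.

### 4.2 The exact null distribution

For $\sigma\in\{0,1\}^n$, let $\mathcal L^\sigma$ be the sample in which $Y^i$ and $Y'^i$ are swapped whenever $\sigma_i=1$. Swaps leave the folded sample unchanged, so **the forest is never refitted**.

Let $V_0$ be the unknown set of irrelevant variables. Let $\mathcal O$ consist of the folded sample, the seed, and the values of the variables of $V_0$ at all $N$ points.

**Theorem 5.** *For every distribution of $(X,Y)$, every $n$, all admissible scores and every Borel set $H$,*

$$P\Big(\big(T_m(\mathcal L)\big)_{X_m\in V_0}\in H\ \Big|\ \mathcal O\Big)=2^{-n}\,\#\Big\{\sigma:\big(T_m(\mathcal L^\sigma)\big)_{X_m\in V_0}\in H\Big\}\quad\text{a.s.}$$

*Moreover, let $\sigma^0=0$ and let $\sigma^1,\dots,\sigma^R$ be uniform and independent of each other and of $(\mathcal L,\omega)$. Then the $R+1$ vectors $\big(T_m(\mathcal L^{\sigma^r})\big)_{X_m\in V_0}$ are i.i.d. given $\mathcal O$.*

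The swapped scores are computed for all variables, without knowledge of $V_0$. Their coordinates in $V_0$ have exactly the right joint distribution, whatever the relevant variables do.

To select variables, write $T_m^r=T_m(\mathcal L^{\sigma^r})$. Fix $\alpha\in(0,1)$ and $R$ such that $\ell=\lfloor\alpha(R+1)\rfloor\ge1$. Start from $D=V$ and repeat the following steps.

1. Let $\theta(D)$ be the $\ell$-th largest of the $R$ numbers $\max_{X_m\in D}T_m^r$, $r=1,\dots,R$.
2. Select all $X_m\in D$ with $T_m^0>\theta(D)$ and remove them from $D$. Stop if there are none or if $D$ becomes empty.

**Corollary 6.** *For every distribution, every $n$ and all admissible scores, the probability of selecting at least one irrelevant variable is at most $\alpha$.*

Both results remain true if pairs are formed within the leaves of a pilot tree grown on separate data (Appendix F). No pair is then lost at the nodes of that tree. This does not contradict Proposition 4, because the pilot tree uses outputs to learn where to pair.

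### 4.3 Relation to the usual importance

For an ensemble $\mathcal F$, let $\mathrm{Imp}_{\mathcal F}(X_m)$ be (1) evaluated under the true distribution. In the next statement, $p(t)$ and $\Delta i$ are also population quantities.

**Theorem 7.** *Suppose that $Y$ takes finitely many values and that the impurity is a continuous concave function of the output distribution. Fix the distribution, $R$, $\alpha$ and a bound on the depth of the trees. As $n\to\infty$:*

*(a) $\sup_{\mathcal F}\big|\widehat{\mathrm{Imp}}(X_m)-\mathrm{Imp}_{\mathcal F}(X_m)\big|\to0$ in probability.*

*(b) $\sup_{s,t}\,p(t)\big|\widetilde{\Delta i}(s,t)-\Delta i(s,t)\big|\to0$ in probability.*

*(c) For every $\varepsilon>0$, with probability tending to one, the procedure applied to (5) selects every variable with $\mathrm{Imp}_{\mathcal F}(X_m)\ge\varepsilon$ in the forest $\mathcal F$ that was grown.*

Paired forests thus estimate the usual splitting criterion and the usual importance. In the setting of (2), the depth is at most $p$ and the paired importance converges to (2). The selected set then equals the set of relevant variables with asymptotic probability at least $1-\alpha$.

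## 5 Recovering masked variables

When $K>1$, a relevant variable may have $\mathrm{Imp}_{\mathcal F}(X_m)=0$. Theorem 2 suggests a score without this defect. For one pair, define

$$S_m=\operatorname{sign}\big((X_m-X_m')(Y-Y')\big),\qquad W_m=\big(M,\ \{X_m,X_m'\},\ \{Y,Y'\}\big).$$

A swap reverses $S_m$ and preserves $W_m$. We measure how well the concordance $S_m$ can be predicted from $W_m$ by

$$\kappa_m=E\big[E(S_m\mid W_m)^2\big].$$

For a finite partition $\Pi$ of the range of $W_m$, such as the leaves of a regression tree, set

$$\kappa_m(\Pi)=\sum_{A\in\Pi}P(W_m\in A)\,E(S_m\mid W_m\in A)^2,\qquad \hat\kappa_m(\Pi)=\frac1n\sum_{A\in\Pi}\frac1{n_A}\Big(\sum_{i:\,W_m^i\in A}S_m^i\Big)^2 .$$

Here $n_A$ counts the pairs in $A$, and empty parts are omitted. Let $d_m(C)$ be the total variation distance between the distribution of $(X_m,Y)$ given $X\in C$ and the product of its marginals.

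**Lemma 8.** *$X_m$ is irrelevant if and only if $\kappa_m=0$. For disjoint cells $C_1,\dots,C_J$,*

$$\kappa_m\ge\sum_jP(X\in C_j)^2\,d_m(C_j)^2. \tag{6}$$

*The same bound holds for $\kappa_m(\Pi)$ if the part containing $W_m$ determines $\{X_m,X'_m\}$, $\{Y,Y'\}$ and the events $\{M\subseteq C_j\}$.*

Relevance is thereby reduced to one regression problem, in which only the total explained variance matters. For categorical data, all fully developed trees explain the same total, by the telescoping argument of Louppe et al. (2013, Theorem 2). The value of $K$ therefore has no effect on it.

**Theorem 9.** *For each $m$, fix in advance a family of at most $F$ partitions, each with at most $L$ parts. Use the admissible score $T_m=\max_\Pi\hat\kappa_m(\Pi)$ over this family. For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$, the procedure selects all variables such that*

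$$n\max_\Pi\kappa_m(\Pi)\ \ge\ 4L+38\ln\frac{2pFR}{\delta}.$$

In the example of Proposition 4, use for each $j$ the three parts "both points have $X_j=1$", "both have $X_j=2$" and the rest. The right $j$ gives $\kappa_m(\Pi)\ge1/(2c^2)$. Hence $O(c^2\ln p)$ observations suffice for fixed $R$ and $\delta$.

**Corollary 10.** *The following scores satisfy Corollary 6 at every sample size.*

*(a) Let $T_m=\hat\kappa_m(\Pi_n)$, where the partitions $\Pi_n$ are nested, generate the Borel sets and have $o(n)$ parts. For every fixed distribution of $(X,Y)$, all relevant variables are selected with probability tending to one.*

*(b) Suppose that the inputs are categorical and that each input and the output take at most $c$ values. Fix $q\le p-1$. Let $T_m$ be the maximum of $\hat\kappa_m$ over the partitions by the value of $(\{X_m,X'_m\},\{Y,Y'\},M_B)$, for $B\subseteq V^{-m}$ of size $q$. If*

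$$n\ge\frac{c^q}{\gamma^2}\Big(4c^4(c+1)^q+38\ln\frac{2p^{q+1}R}{\delta}\Big),$$

*then, with probability at least $1-\delta$, the procedure selects every $X_m$ for which some $B\subseteq V^{-m}$ of size at most $q$ satisfies*

$$\sum_bP(B=b)\,d_m(B=b)\ge\gamma.$$

*For fixed $c\ge2$, $q$, $R$ and $\alpha+\delta<1$, with $\gamma\le1/2$ and $p\to\infty$, no procedure with both guarantees improves on the order $\gamma^{-2}\ln p$.*

## 6 Conclusions

Irrelevance is the exchangeability of outputs given a meet. Forests that respect this symmetry can be guided by the same data on which they are scored, and their importances still have an exactly known joint null distribution. This yields variable selection with finite-sample error control and no model for the inputs or the output.

The results have limits. The exact distribution is that of the paired importance (5), not of the ordinary in-sample MDI, and it concerns irrelevant variables only. Deep nodes are estimated from fewer points than in an ordinary forest. Theorem 3 and Proposition 4 cover permutation schemes for categorical variables over unrestricted alphabets, not all conceivable tests. Finally, we report no experiments, and the practical gain from pilot trees remains to be measured.

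## References

- Altmann, Toloşi, Sander and Lengauer (2010). Permutation importance: a corrected feature importance measure. *Bioinformatics* 26.
- Barber and Candès (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- van den Berg and Gandolfi (2013). BK-type inequalities and generalized random-cluster representations. *Probab. Theory Related Fields* 157.
- Breiman (2001). Random forests. *Machine Learning* 45.
- Candès, Fan, Janson and Lv (2018). Panning for gold. *JRSS B* 80.
- Chi, Fan and Lv (2022). FACT: high-dimensional random forests inference. arXiv:2207.01678.
- Coleman, Peng and Mentch (2022). Scalable and efficient hypothesis testing with random forests. *JMLR* 23.
- Geurts, Ernst and Wehenkel (2006). Extremely randomized trees. *Machine Learning* 63.
- Hapfelmeier and Ulm (2013). A new variable selection approach using random forests. *Comput. Statist. Data Anal.* 60.
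- Hoeffding (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22.
- Huynh-Thu, Wehenkel and Geurts (2008). Exploiting tree-based variable importances to selectively identify relevant variables. *PMLR* 4.
- Kendall (1938). A new measure of rank correlation. *Biometrika* 30.
- Kohavi and John (1997). Wrappers for feature subset selection. *Artificial Intelligence* 97.
- Kushilevitz and Nisan (1997). *Communication Complexity*. Cambridge University Press.
- Lei and Fithian (2018). AdaPT: an interactive procedure for multiple testing with side information. *JRSS B* 80.
- Li and Melikechi (2026). Just add noise: debiasing tree-based variable importance in mixed data. arXiv:2609.14083.
- Li, Wang, Basu, Kumbier and Yu (2019). A debiased MDI feature importance measure for random forests. *NeurIPS*.
- Louppe, Wehenkel, Sutera and Geurts (2013). Understanding variable importances in forests of randomized trees. *NIPS*.
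- Mentch and Hooker (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *JMLR* 17.
- Podkopaev and Ramdas (2023). Sequential predictive two-sample and independence testing. *NeurIPS*.
- Raskutti, Sankaran and Ye (2026). Null importance: disentangling relevance for interpretable machine learning. arXiv:2609.19511.
- Romano and Wolf (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *JASA* 100.
- Rosenbaum (1984). Conditional permutation tests and the propensity score in observational studies. *JASA* 79.
- Scornet (2023). Trees, forests, and impurity-based variable importance in regression. *Ann. Inst. H. Poincaré Probab. Statist.* 59.
- Shah and Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Sutera, Châtel, Louppe, Wehenkel and Geurts (2018). Random subspace with trees for feature selection under memory constraints. *AISTATS*.
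- Tsai (1990). Testing the assumption of independence of truncation time and failure time. *Biometrika* 77.
- Tuv, Borisov, Runger and Torkkola (2009). Feature selection with ensembles, artificial variables, and redundancy elimination. *JMLR* 10.
- Westfall and Young (1993). *Resampling-Based Multiple Testing*. Wiley.

## A Notations and standard facts

We write $P(C)$ for $P(X\in C)$, and use three standard facts.

**Uniform convergence.** In a fixed dimension, the empirical frequencies of all boxes converge uniformly to their probabilities (the Vapnik–Chervonenkis theorem).

**Bernstein's inequality.** If the $\xi_i$ are i.i.d. with $E\xi^2\le v$ and $E\xi-\xi\le b$, their mean satisfies

$$P(\bar\xi\le E\xi-u)\le\exp\Big(-\frac{nu^2}{2(v+bu/3)}\Big).$$

**Gaussian limit of impurity decreases.** Take a strictly positive categorical distribution with binary $Y$, and measure entropy in nats. Let $\mathcal E(s,t)\subset L^2(P_X)$ be the space of centred functions that vanish outside $t$ and are constant on each child of the split $s$. Jointly over all splits of all nodes within which $Y$ is independent of $X$, the empirical quantities satisfy

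$$2N\,p(t)\,\Delta i(s,t)\ \Longrightarrow\ \|\mathrm{proj}_{\mathcal E(s,t)}\Gamma\|^2, \tag{7}$$

where $\Gamma$ is a standard Gaussian vector in $L^2(P_X)$. This is the usual limit of likelihood ratio statistics in contingency tables.

The limit (7) also holds after a uniform permutation of one column, with the distribution replaced by the one in which that column is independent of the others. Indeed, cross that column with all the others in a two-way table. Given the margins, its residuals from independence have the same Gaussian limit as under independent sampling (Hoeffding, 1951). The fluctuations of the permuted column's own margin do not enter (7).

## B Proof of Proposition 1

*Proof.* Let $T$ and $T^*$ be $2N$ times the importance of $X_m$ before and after permutation. For any $u$, Markov's inequality gives

$$P(\text{p-value}>\alpha)\le P(T\le u)+P(T^*\ge u)/\alpha. \tag{8}$$

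Let $U_1,\dots,U_r$ be independent fair bits, with

$$P(Y=1\mid U)=\frac{1+\sum_jU_j}{r+2}.$$

The remaining inputs will be jointly independent of $(U,Y)$, hence irrelevant. Each unused $U_j$ has a positive population gain in every node. With probability tending to one, the tree therefore splits on all the $U_j$ first, which creates $2^r$ nodes. In the limits below, competing splits tie with probability zero, so importances converge along with (7).

*Permuting $Y$.* Let the only remaining input be a fair bit $X_m$. By (7), $T$ converges to a $\chi^2$ variable with $2^r$ degrees of freedom.

After permutation, the limiting importances of the $r+1$ inputs are exchangeable. They sum to a $\chi^2$ variable with $2^{r+1}-1$ degrees of freedom, so the limit of $T^*$ has mean below $2^{r+1}/(r+1)$. Take $u=2^{r-1}$. By the inequalities of Chebyshev and Markov, the upper limit of (8) is at most

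$$\frac8{2^r}+\frac4{\alpha(r+1)},$$

which is below $\varepsilon$ for large $r$.

*Permuting $X_m$.* Let the remaining inputs be $Z$, uniform on $\{0,1,2\}$, and $X_m$, equal to $1\{Z=0\}$ flipped with probability $\eta>0$.

In one of the $2^r$ nodes, let $\mathcal E_m$, $\mathcal E_Z$ and $\mathcal E$ be the spaces of centred functions of $X_m$, of $Z$ and of $(X_m,Z)$. Their dimensions are 1, 2 and 5. In the limit, $X_m$ is split first if $\|\mathrm{proj}_{\mathcal E_m}\Gamma\|^2>\|\mathrm{proj}_{\mathcal E_Z}\Gamma\|^2$, and it then receives the former amount. Otherwise it receives $\|\mathrm{proj}_{\mathcal E\ominus\mathcal E_Z}\Gamma\|^2$, which is unconditionally $\chi_3^2$.

As $\eta\to0$, the angle between the line $\mathcal E_m$ and the plane $\mathcal E_Z$ tends to zero. The probability that $X_m$ is split first then tends to zero, and its mean contribution tends to 3. Fix $\eta$ so that this mean is at least $2.8$.

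After permutation, $\mathcal E_m\perp\mathcal E_Z$ and $\mathcal E\ominus\mathcal E_Z=\mathcal E_m\oplus\mathcal E'$ with $\dim\mathcal E'=2$. The projection on $\mathcal E'$ is independent of which variable is split first. The mean contribution is therefore

$$1+2P(\chi_1^2<\chi_2^2)=1+2E\,e^{-\chi_1^2/2}=1+\sqrt2<2.5.$$

In both cases, the limiting contributions of the $2^r$ nodes are i.i.d. and dominated by $\chi_5^2$ variables. With $u=2.6\cdot2^r$, the law of large numbers makes the upper limit of (8) smaller than $\varepsilon$ for large $r$. ∎

## C Proof of Theorem 2

*Proof.* Suppose that all variables in $A$ are irrelevant. Removing the constraint on one irrelevant variable from a cell of positive probability does not change the conditional distribution of $Y$. As in Lemma 4 of Louppe et al. (2013), this can be done one variable at a time. Hence, if a cell $C$ does not constrain $A$ and a cell $E$ constrains only $A$,

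$$P(X\in E\cap C,\ Y\in F)=P(E\cap C)\,P(Y\in F\mid X\in C).$$

Now $M\subseteq C$ holds exactly when all the $X^a$ lie in $C$. For cells $E_1,\dots,E_g$ constraining only $A$ and Borel sets $F_1,\dots,F_g$, independence gives

$$P\big(M\subseteq C,\ X^a\in E_a\text{ and }Y^a\in F_a\text{ for all }a\big)=\prod_aP(E_a\cap C)\ \prod_aP(Y\in F_a\mid X\in C).$$

The right side is symmetric in $F_1,\dots,F_g$. If $P(C)=0$, the left side vanishes in every order.

Together with the empty set, these events are closed under intersection. They generate the $\sigma$-field of the $X_A^a$, the $Y^a$ and the factors of $M$ outside $A$. The factors of $M$ in $A$ are functions of the $X_A^a$. The $\pi$–$\lambda$ theorem gives the claimed invariance.

Conversely, assume the invariance, and let $X_m\in A$ and $P(C)>0$. For Borel sets $E$ and $F$, exchanging $Y^1$ and $Y^2$ gives

$$P(X_m^1\in E,\ M\subseteq C,\ Y^1\in F)=P(X_m^1\in E,\ M\subseteq C,\ Y^2\in F).$$

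Dividing by $P(C)^g$ shows that $X_m$ and $Y$ are independent given $X\in C$. ∎

## D Proof of Theorem 3

*Proof.* Fix $\phi$ and write $G=G_\phi$. If $\{\Phi=\phi\}$ is determined by the orbit meets, then (3) follows by applying Theorem 2, with $A=\{X_m\}$, independently to each orbit of size at least two.

Conversely, assume (3). Call an entry $(a,k)$ of an array $z$ *free* if column $k$ is not constant on the orbit of row $a$. We show that free entries can be overwritten without changing whether $\Phi=\phi$. The construction uses combinatorial rectangles, as in communication complexity (Kushilevitz and Nisan, 1997).

*One step.* Let $(a_0,k)$ be free, let $u=z_{a_0k}$ and let $J=\{a:z_{ak}=u\}$. There is a $\tau\in G$ with $\tau(a_0)\notin J$. Take distinct integers $w_a$, $a\in J$, that do not occur in column $k$.

Let $X_m$ and $Y$ be independent and uniform on $\{1,\dots,N\}$. When $X_m=a$ and $Y=b$, set $X_j=z_{aj}$ for $j\ne k,m$, and

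$$X_k=\begin{cases}w_a&\text{if }a\in J\text{ and }b\notin J,\\ z_{ak}&\text{otherwise.}\end{cases}$$

Every level set of every input is a product set in $(a,b)$. In particular, $\{X_k=u\}=J\times J$ and $\{X_k=w_a\}=\{a\}\times J^c$. Every cell is thus a product set in $(a,b)$, and $X_m$ is irrelevant.

Apply (3) with $x=y=(1,\dots,N)$. The columns $(x,y)$ force $\mathbf Z=z$. The columns $(x,y\circ\tau)$ force $\mathbf Z=\tilde z$, obtained from $z$ by writing $w_a$ at $(a,k)$ whenever $a\in J$ and $\tau(a)\notin J$. Both choices of columns have probability $N^{-2N}$. Therefore

$$\Phi(z)=\phi\iff\Phi(\tilde z)=\phi.$$

The overwritten entries are free and include $(a_0,k)$. The set of free entries is unchanged, since each new value occurs only once in its column.

*Iteration.* Let $z$ and $z'$ have the same orbit meets. Fix distinct integers $w_1,\dots,w_N$ occurring in neither array. In $z$, repeatedly apply the step to a free entry $(a_0,k)$ not yet equal to $w_{a_0}$. The step remains applicable, because $w_a$ is only ever written in row $a$ and the rows of $J$ still hold an original value in column $k$.

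The process ends with $w_a$ in every free entry of row $a$ and all other entries unchanged. Starting from $z'$ gives the same array. Hence $\Phi(z)=\phi$ if and only if $\Phi(z')=\phi$. ∎

## E Proof of Proposition 4

*Proof.* By Theorem 3, each event $\{\Phi=\phi\}$ is a disjoint union of classes, a class being specified by the meets of the orbits of $G_\phi$. The distribution of $\mathbf Z$ does not depend on $j$. Condition on one class. The orbits are then independent, each conditioned only on its own meet.

Call $j$ *exposed* if some orbit of size at least two has $X_j$ constantly equal to 1 or constantly equal to 2. Suppose that $j$ is not exposed, and consider an orbit of size $g\ge2$ under $P_j$.

If $X_j$ is constant on the orbit, the signs $(x_a,y_a)$ are uniform. Otherwise, their density with respect to the uniform distribution is

$$\frac{1-c^{-g}(f_++f_-+c-2)}{1-c^{1-g}}=1-\frac{c^{-g}(f_++f_--2)}{1-c^{1-g}},\qquad f_\pm=\prod_a(1\pm x_ay_a).$$

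The functions $f_\pm$ are nonnegative with mean one, and $1-c^{1-g}\ge1/2$. The total variation distance from the uniform distribution is therefore at most $4c^{-g}\le4/c^2$.

There are at most $N/2$ orbits of size at least two. If the signs were uniform on all of them, the outputs would be invariant under $G_\phi$ and the test would reject with probability at most $\alpha$. Consequently,

$$\text{power against }P_j\ \le\ \alpha+\frac{2N}{c^2}+P(j\text{ is exposed}).$$

For rows $a<b$, let $B_{ab}$ count the columns of $\mathbf Z$ in which both rows equal 1 or both equal 2. It is binomial with mean $2(p-1)/c^2$. The number of exposed columns is at most $(N/2)\max B_{ab}$. By Jensen's inequality,

$$E\max B_{ab}\le\ln\sum_{a<b}E\,e^{B_{ab}}\le2\ln N+\frac{2(e-1)(p-1)}{c^2}.$$

Some $j$ is thus exposed with probability at most $N\ln N/(p-1)+2N/c^2$. ∎

## F Proofs of Theorem 5 and Corollary 6

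*Proof of Theorem 5.* Let

$$\mathcal Z=\Big(\omega,\ \big(M_i,\ X^i_{V_0},\ X'^i_{V_0},\ Y^i,\ Y'^i\big)_{i\le n}\Big),$$

and let $\mathcal Z^\sigma$ be its swapped version. By admissibility, a single function $f$ satisfies

$$\big(T_m(\mathcal L^\sigma)\big)_{X_m\in V_0}=f(\mathcal Z^\sigma)\quad\text{for all }\sigma.$$

Apply Theorem 2 with $g=2$ and $A=V_0$. Since the pairs and the seed are independent, $\mathcal Z^\sigma$ has the distribution of $\mathcal Z$ for every $\sigma$.

Let $U$ be uniform on $\{0,1\}^n$ and independent of everything else. With addition modulo 2, the sequences $(\mathcal Z^{\sigma^r})_{r=0}^R$ and $(\mathcal Z^{U+\sigma^r})_{r=0}^R$ then have the same distribution. The vectors $U,U+\sigma^1,\dots,U+\sigma^R$ are independent and uniform. Given $\mathcal Z$, the terms of the second sequence are therefore i.i.d. with distribution

$$2^{-n}\sum_\sigma\delta_{\mathcal Z^\sigma}.$$

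This distribution depends only on $\mathcal Z$ with the order of the outputs in each pair forgotten, which is $\mathcal O$. All terms of either sequence share the same $\mathcal O$. Hence the $\mathcal Z^{\sigma^r}$ are i.i.d. with this distribution given $\mathcal O$. Applying $f$ proves both claims. ∎

*Proof of Corollary 6.* Assume $V_0\ne\emptyset$ and let $\Lambda_r=\max_{X_m\in V_0}T_m^r$. At the first step where an irrelevant variable is selected, $D\supseteq V_0$. Hence

$$\Lambda_0>\theta(D)\ge\theta(V_0),$$

so at most $\ell-1$ of the other $\Lambda_r$ are at least $\Lambda_0$. Among any $R+1$ numbers, at most $\ell$ have this property. By Theorem 5, the $\Lambda_r$ are exchangeable, so the event has probability at most $\ell/(R+1)\le\alpha$. ∎

*Pilot trees.* Condition on the pilot tree and on the leaf of each observation. Pair the observations of each leaf in their given order, discarding at most one per leaf. The pairs are independent, and each consists of two independent draws from the distribution restricted to its leaf. A variable of $V_0$ remains irrelevant under this restriction, since a nonempty intersection of cells is a cell. Both proofs apply unchanged.

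## G Proof of Theorem 7

*Proof.* Let $v$ be a nonnegative table with one row $v_j$ per child and one column per class, and let $|\cdot|$ denote total mass. Define

$$h(v)=|v|\,i\Big(\frac{\sum_jv_j}{|v|}\Big)-\sum_j|v_j|\,i\Big(\frac{v_j}{|v_j|}\Big),\qquad \varrho(v)=\frac v{\sqrt{|v|}},$$

where terms of zero mass are zero. Both maps are continuous, hence uniformly continuous on bounded sets. If $Q$ is the joint distribution of child and class in node $t$, then $h(p(t)Q)=p(t)\Delta i(s,t)$.

(a) The contribution of $t$ to (5) is $h(\varrho(\hat v))$, where

$$\hat v(j,y)=\frac1{2n}\sum_i\Big(1\{X^i\in t_j,\,X'^i\in t,\,Y^i=y\}+1\{X'^i\in t_j,\,X^i\in t,\,Y'^i=y\}\Big).$$

These are frequencies of boxes in the space of pairs. Thus $\hat v\to p(t)^2Q$ uniformly over nodes and splits, and $h(\varrho(\hat v))\to p(t)\Delta i(s,t)$ uniformly. The number of nodes per tree is bounded, which proves (a).

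(b) In the same way, the row $\sqrt{n_{t_j}/n}\,\hat Q_j$ converges uniformly to row $j$ of $p(t)Q$. Applying $h$ to the table of these rows gives, uniformly,

$$\Big(\sum_j\sqrt{n_{t_j}/n}\Big)\,\widetilde{\Delta i}(s,t)\to p(t)\Delta i(s,t).$$

The factor in parentheses converges uniformly to $p(t)$, and $\widetilde{\Delta i}$ is bounded. This proves (b).

(c) Under a uniform swap, $\hat v$ converges uniformly to $p(t)^2\big(\tfrac12Q+\tfrac12Q^\otimes\big)$, where $Q^\otimes$ is the product of the marginals of $Q$. Let $\pi_j$ be the probability of child $j$, $Q_j$ its output distribution and $\bar Q=\sum_j\pi_jQ_j$. In the swapped limit, the $\pi_j$ and $\bar Q$ are unchanged, while $Q_j$ becomes $\tfrac12(Q_j+\bar Q)$. By concavity,

$$i(\bar Q)-\sum_j\pi_j\,i\big(\tfrac12(Q_j+\bar Q)\big)\le\tfrac12\Delta i(s,t).$$

Hence, with probability tending to one, for all forests, all $m$ and all $r\ge1$,

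$$T_m^0\ge\mathrm{Imp}_{\mathcal F}(X_m)-\varepsilon/5,\qquad T_m^r\le\tfrac12\mathrm{Imp}_{\mathcal F}(X_m)+\varepsilon/5.$$

Suppose that the largest population importance in $D$ is $\beta\ge\varepsilon$. The variable attaining it has score at least $\beta-\varepsilon/5>\beta/2+\varepsilon/5\ge\theta(D)$. The procedure therefore cannot stop while such a variable remains. ∎

## H Proof of Lemma 8

*Proof.* If $X_m$ is irrelevant, Theorem 2 shows that $(S_m,W_m)$ and $(-S_m,W_m)$ have the same distribution. Thus $\kappa_m=0$.

For a cell $C$, let $\varphi$ be the indicator of a set whose probability under the conditional distribution of $(X_m,Y)$ exceeds its probability under the product of the marginals by $d_m(C)$. Put

$$\zeta=\tfrac12\big[\varphi(X_m,Y)+\varphi(X_m',Y')-\varphi(X_m,Y')-\varphi(X_m',Y)\big]\,1\{M\subseteq C\}.$$

Then $E\zeta=P(C)^2d_m(C)$. Let $\chi$ be the same expression with $(X_m,X'_m)$ and $(Y,Y')$ each sorted increasingly. It is a function of $W_m$, and it satisfies $\zeta=S_m\chi$ and $|\chi|\le1\{M\subseteq C\}$.

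With $\mu=E(S_m\mid W_m)$, the Cauchy–Schwarz inequality gives

$$P(C)^2d_m(C)=E[\mu\chi]\le P(C)\,E\big[\mu^2\,1\{M\subseteq C\}\big]^{1/2}.$$

The events $\{M\subseteq C_j\}$ are disjoint, so squaring and summing yields (6). A relevant variable has $d_m(C)>0$ in some cell of positive probability, and hence $\kappa_m>0$.

Under the condition on $\Pi$, each $\chi$ is constant on the parts of $\Pi$. The argument then applies with $\mu$ replaced by the mean of $S_m$ on each part. ∎

## I Proofs of Theorem 9 and Corollary 10

*Proof of Theorem 9.* Let $\lambda=\ln(2pFR/\delta)$ and $u=2L+4\lambda$.

*Swapped scores.* Given the data, a uniform swap multiplies the $S_m^i$ by independent fair signs. Thus $n\hat\kappa_m(\Pi)$ is a sum of at most $L$ independent squares $\xi^2$, each with $Ee^{s\xi}\le e^{s^2/2}$ for all $s$. With $\Gamma$ an independent standard normal variable,

$$Ee^{\xi^2/4}=Ee^{\Gamma\xi/\sqrt2}\le Ee^{\Gamma^2/4}=\sqrt2.$$

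Therefore $n\hat\kappa_m(\Pi)\ge u$ with probability at most $2^{L/2}e^{-u/4}\le e^{-\lambda}$. By a union bound over variables, partitions and swaps, all swapped scores are below $u/n$ with probability at least $1-\delta/2$.

*Observed scores.* Let $X_m$ satisfy the condition of the theorem, with maximizing partition $\Pi$ and $\kappa=\kappa_m(\Pi)$. Let $\mu$ be the population mean of $S_m$ on the part containing $W_m$. Completing the square in each part gives

$$\hat\kappa_m(\Pi)\ge\frac1n\sum_i\xi_i,\qquad \xi_i=2S_m^i\mu_i-\mu_i^2.$$

Here $E\xi=\kappa$, $E\xi^2=4E[S_m^2\mu^2]-3E\mu^4\le4\kappa$ and $\kappa-\xi\le4$. Bernstein's inequality yields

$$P\big(\hat\kappa_m(\Pi)\le\kappa/2\big)\le e^{-3n\kappa/112}\le e^{-\lambda}\le\frac\delta{2p}.$$

Since $n\kappa/2\ge u$, all these variables have scores above $u/n$ with probability at least $1-\delta/2$. On the intersection of the two events, they are selected at the first step. ∎

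*Proof of Corollary 10.* (a) By martingale convergence, $\kappa_m(\Pi_n)\to\kappa_m$, which is positive for relevant variables by Lemma 8. Apply Theorem 9 with $F=1$ and $\delta=1/n$.

(b) There are at most $p^q$ partitions, each with at most $c^4(c+1)^q$ parts. Let $B$ be as in the statement, and let $\Pi$ correspond to a superset of $B$ of size $q$. Lemma 8 and the Cauchy–Schwarz inequality give

$$\kappa_m(\Pi)\ge\sum_bP(B=b)^2\,d_m(B=b)^2\ge\gamma^2/c^q.$$

Theorem 9 now applies.

For the lower bound, let the inputs be independent fair signs and let $Y$ be a sign with $E(Y\mid X)=2\gamma X_j$. Only $X_j$ is relevant, and it satisfies the condition with $B=\emptyset$. A procedure with both guarantees identifies $j$ with probability at least $1-\alpha-\delta$. Each of these $p$ distributions has Kullback–Leibler divergence at most $4\gamma^2$ from the uniform one. Fano's inequality gives

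$$4N\gamma^2\ge(1-\alpha-\delta)\ln p-\ln2.\qquad∎$$

## J Other impurity measures

Theorem 5 and Corollary 6 restrict only the data that a score may read, so they hold for every impurity measure.

For variance and binary splits, the null distribution has a simple form. Suppose that the split at $t$ sends $a_t$ of the $2n_t$ points to the left and $b_t$ to the right. Let $\Sigma_t$ be the sum of the outputs on the left and $\bar y_t$ the mean of all $2n_t$ outputs. Then

$$\widehat{\Delta i}(s_t,t)=\frac{(\Sigma_t-a_t\bar y_t)^2}{a_tb_t}.$$

For a pair $i$ that reaches $t$ and is separated by its split, let $d_{ti}$ be half the difference between its left and right outputs. Set $d_{ti}=0$ for all other pairs, and let $e_t=\Sigma_t-a_t\bar y_t-\sum_id_{ti}$, which swaps leave unchanged. By Theorem 5, the importances of the irrelevant variables are jointly distributed, given $\mathcal O$, as

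$$\frac1{N_T}\sum_T\ \sum_{t\in T:\,v(s_t)=X_m}\frac{\sqrt{n_t/n}}{a_tb_t}\Big(e_t+\sum_i\epsilon_id_{ti}\Big)^2.$$

The same independent fair signs $\epsilon_1,\dots,\epsilon_n$ are used for all trees and variables, and nodes with $a_tb_t=0$ are omitted. Replacing each square by $e_t^2+\sum_id_{ti}^2$ gives the exact conditional bias. The Gini index follows by summing over class indicators.

The null hypothesis remains independence in every cell. Louppe et al. (2013, Appendix I) also consider a weaker notion of irrelevance attached to variance, which constrains only conditional means. The exact results of this paper are not claimed for that notion.
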